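# A Short Proof of Hard Peak Age-of-Information Safety with No-Regret Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scheduler serving a real-time controller must keep the Age of Information (AoI) of each sensor within a deadline, even while it learns. Zhang and Mo proved that their algorithm OCO-PAoI-Hard does so in a fluid model, with $O(\sqrt T)$ regret, whenever a safe action exists in each slot. Their proof uses six lemmas and the summation by parts that is customary for gradient descent with decreasing steps. We prove the same theorem, with the same constants, from one property of nearest points and two displayed estimates. The idea is to track $R^2-\|z-u\|^2$ in place of $\|z-u\|^2$, where $z$ is the proposal, $u$ the comparator and $R$ the diameter. With this change, a decrease in the step size works in favor of the bound, and the sum telescopes directly for every non-increasing schedule.

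## I. Introduction

A controller fed by wireless sensors can fail after acting on a single stale measurement. Staleness is measured by the Age of Information [1], and a hard real-time specification bounds it for every sensor in every slot. Zhang and Mo [2] meet this specification in a fluid model by projecting each proposal of online gradient descent onto the allocations that are currently safe. Their main theorem [2, Thm. 1] gives zero violation together with a regret bound for all non-increasing step sizes. We ask how little is needed to prove it.

Two standard arguments bear on the regret bound. The shorter one uses the squared distance to the comparator as a potential [3]. It telescopes immediately for a constant step, but acquires an error term whenever the step decreases. The longer one handles decreasing steps through summation by parts [4], [5], and is the route taken in [2].

This paper shows that, after a shift of the potential, the shorter argument covers every non-increasing schedule with no error term. Table I compares the approaches.

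**Table I. Regret analyses of projected gradient steps for convex losses.**

| Analysis | Feasible set | Step sizes | Summation |
|---|---|---|---|
| Zinkevich [4], Hazan [5] | fixed | proportional to $1/\sqrt t$ | by parts |
| Bansal and Gupta [3, §2.1] | fixed | constant, as written out | direct |
| Zhang and Mo [2] | varies by slot | any non-increasing | by parts |
| This paper | varies by slot | any non-increasing | direct |

The paper makes two contributions.

- **A shorter proof at full strength.** Safety is read off from one identity, and regret follows from one directly telescoping sum. The only auxiliary fact is a classical property of nearest points, which we also prove.
- **One argument for the variants.** A few more lines give the dynamic, margin, approximate-projection and robust regret bounds of [2].

The theorem is due to Zhang and Mo, and their proof is already elementary. The gain here is the removal of steps, including one that the textbook analysis also needs.

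## II. Related Work

The proof draws on three bodies of work.

### A. AoI Scheduling with a Safety Shield

The model, the algorithm and the affine form of the deadline all come from [2]. The main theorem there rests on Lemmas 1, 2, 4, 6, 7 and 8 of that paper, which treat thresholds, polyhedral structure, projections, safety, the queue and one-step regret. We assume none of them.

### B. Gradient Descent with Changing Constraints

Expanding the squared distance across a gradient step is the basic calculation of Zinkevich [4], and we keep it. It is known that this calculation only needs the projection not to increase the distance to the comparator; see the infeasible projections of Garber and Kretzu [6]. Vaze and Sinha [7] follow a gradient step by two successive projections, for constraints revealed after the action, and obtain $O(\sqrt T)$ regret.

### C. Potentials and Decreasing Step Sizes

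The closest proof in form is that of Bansal and Gupta [3], whose potential is $\|x_t-u\|^2/(2\eta)$. They write out the constant-step case and remark that steps proportional to $1/\sqrt t$ can be treated in the same way. Section V-C shows that this potential then needs a correction. Explicit treatments of decreasing steps collect the corrections by summation by parts, from [4], [5] to the recent analysis of Meunier and Hendrickx [8, Lemma 3.3 and Cor. 4.5].

Our sign argument is analogous to the use of a non-negative regularizer with a growing weight in dual averaging and follow-the-regularized-leader [9], [10]. We do not know a source for the shifted potential itself, although so simple a device may be folklore.

## III. Problem Setup

We use the notation of [2]. Norms are Euclidean, $[n]=\{1,\dots,n\}$, and $[y]_+=\max\{y,0\}$. The simplex $\Delta_N=\{x\in\mathbb R^N_{\ge0}:\sum_jx_j=1\}$ has diameter $R\le\sqrt2$. The point of $\mathcal C$ nearest to $y$ is written $\Pi_{\mathcal C}(y)$.

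### A. System Model and Task Definition

In slot $t\in[T]$, sensor $i\in[N]$ has age $A_t^i$ and deadline $D_i$. Given a refresh matrix $C_t$, an allocation $x\in\Delta_N$ leads to the next age and deadline excess

$$
a_{t+1}^i(x)=1+\bigl(1-(C_tx)_i\bigr)A_t^i,\qquad g_{t,i}(x)=a_{t+1}^i(x)-D_i. \tag{1}
$$

The safe sets are

$$
\mathcal K_t=\{x\in\Delta_N: g_{t,i}(x)\le0\ \text{for all } i\},\qquad \mathcal K_{1:T}=\bigcap_{t=1}^T\mathcal K_t .
$$

The scheduler plays $x_t$ and then pays $f_t(x_t)$. Its regret against $u$ is $\operatorname{Reg}_T(u)=\sum_{t=1}^T\bigl(f_t(x_t)-f_t(u)\bigr)$.

### B. Assumptions

**Assumption 1 (Side information and initial state).** The ages $A_t$ and the matrix $C_t\in[0,1]^{N\times N}$ are known before $x_t$ is chosen, and $1\le A_1^i\le D_i$ for all $i$.

**Assumption 2 (Convex losses).** The loss $f_t$ is convex on $\Delta_N$. After playing, the scheduler receives a subgradient $s_t$ at $x_t$ with $\|s_t\|\le G$. Thus

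$$
f_t(x_t)-f_t(u)\le\langle s_t,x_t-u\rangle\qquad(u\in\Delta_N). \tag{2}
$$

**Assumption 3 (Viability).** Every set $\mathcal K_t$ met along the realized trajectory is non-empty.

## IV. The OCO-PAoI-Hard Algorithm

We restate the nominal scheduler of [2], which is the subject of its main theorem.

**Algorithm 1.** Start from any $z_1\in\Delta_N$ and $Q_1=0$. For $t=1,\dots,T$:

1. **Thresholds.** Set $\theta_{t,i}=(A_t^i+1-D_i)/A_t^i$ for each $i$.
2. **Shield.** Play the projection $x_t$ of $z_t$ onto $\{x\in\Delta_N:C_tx\ge\theta_t\}$.
3. **State.** Set $A_{t+1}^i=a_{t+1}^i(x_t)$ and $Q_{t+1,i}=[Q_{t,i}+g_{t,i}(x_t)]_+$.
4. **Proposal.** Receive $s_t$ and set $z_{t+1}=\Pi_{\Delta_N}(x_t-\eta_ts_t)$.

## V. Main Results

Sections V-A and V-B contain the whole proof. Section V-C compares it with the usual argument, and Section V-D treats the variants.

### A. Nearest Points

**Lemma 1 (Classical projection inequality).** *Let $\mathcal C\subset\mathbb R^N$ be non-empty, compact and convex. Every $y$ has a unique nearest point $p\in\mathcal C$, and $\|p-u\|\le\|y-u\|$ for all $u\in\mathcal C$.*

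*Proof.* A nearest point $p$ exists by compactness. On $[0,1]$, the function $\lambda\mapsto\|p+\lambda(u-p)-y\|^2$ is smallest at $0$, so $\langle p-y,u-p\rangle\ge0$. Hence $\|y-u\|^2\ge\|y-p\|^2+\|p-u\|^2$, which gives both the inequality and uniqueness. ∎

### B. The Main Theorem

**Theorem 1 (Safety and regret [2, Thm. 1]).** *Let Assumptions 1–3 hold and let $\eta_1\ge\dots\ge\eta_T>0$. For every sequence $(C_t,f_t)_{t=1}^T$, Algorithm 1 is well defined and has the following properties.*

*(i) For all $i$ and $t\in[T+1]$, we have $1\le A_t^i\le D_i$ and $Q_{t,i}=0$. For all $i$ and $t\in[T]$, we have $\sum_{\tau\le t}[g_{\tau,i}(x_\tau)]_+=0$.*

*(ii) Every $u\in\mathcal K_{1:T}$ satisfies*

$$
\operatorname{Reg}_T(u)\le\frac{R^2}{2\eta_T}+\frac12\sum_{t=1}^T\eta_t\|s_t\|^2. \tag{3}
$$

*(iii) This bound is at most $RG\sqrt T\le\sqrt2\,G\sqrt T$ when $\eta_t=R/(G\sqrt T)$, and at most $\frac32RG\sqrt T$ when $\eta_t=R/(G\sqrt t)$.*

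*Proof.* (i) Since $(C_tx)_i\le1$ on $\Delta_N$, update (1) keeps every age at least $1$. The identity

$$
g_{t,i}(x)=A_t^i\bigl(\theta_{t,i}-(C_tx)_i\bigr)
$$

therefore shows that the polytope in step 2 is $\mathcal K_t$. It is non-empty, so $x_t$ is well defined and $g_{t,i}(x_t)\le0$. This inequality says that $A_{t+1}^i\le D_i$, that the slot adds no violation, and that an empty queue stays empty.

(ii) Put

$$
h(x)=R^2-\|x-u\|^2,\qquad r_t=f_t(x_t)-f_t(u)-\tfrac12\eta_t\|s_t\|^2 .
$$

Then $0\le h\le R^2$ on $\Delta_N$. Both projections in the algorithm are onto sets containing $u$, so by Lemma 1 neither decreases $h$. Together with (2), this gives

$$
\begin{aligned}
h(z_{t+1})&\ge h(x_t-\eta_ts_t)\\
&=h(x_t)+2\eta_t\langle s_t,x_t-u\rangle-\eta_t^2\|s_t\|^2\\
&\ge h(z_t)+2\eta_tr_t .
\end{aligned} \tag{4}
$$

Set $\eta_{T+1}=\eta_T$. Divide (4) by $2\eta_t$, use $h\ge0$ and $\eta_{t+1}\le\eta_t$, and sum:

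$$
\sum_{t=1}^Tr_t\le\sum_{t=1}^T\left(\frac{h(z_{t+1})}{2\eta_{t+1}}-\frac{h(z_t)}{2\eta_t}\right)\le\frac{h(z_{T+1})}{2\eta_T}\le\frac{R^2}{2\eta_T}. \tag{5}
$$

This is (3).

(iii) For both schedules, the first term of (3) equals $\frac12RG\sqrt T$. The second is at most $\frac12RG\sqrt T$ for the constant schedule. For the other schedule it is at most $\frac12RG\sum_{t\le T}t^{-1/2}\le\frac12RG\int_0^Tv^{-1/2}\,dv=RG\sqrt T$. ∎

The argument concerns one realized trajectory. The adversary may therefore be adaptive, and $u$ may be chosen in hindsight. The schedules in (iii) presuppose $R,G>0$; if either vanishes, (2) already makes the regret non-positive. As in [2], safety refers to the modeled ages (1) and not to individual packets.

### C. Why the Shift Removes Summation by Parts

Write $d_t=\|z_t-u\|^2$. The usual proof arrives at $\sum_t(d_t-d_{t+1})/(2\eta_t)$ and regroups it as

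$$
\frac{d_1}{2\eta_1}-\frac{d_{T+1}}{2\eta_T}+\sum_{t=2}^Td_t\left(\frac1{2\eta_t}-\frac1{2\eta_{t-1}}\right).
$$

It then checks the signs of the coefficients, bounds each $d_t$, evaluates a second sum and recombines it with the boundary terms. Inequality (5) discards the same slack, but does so through the single observation $h\ge0$. The regrouping and the second sum never arise.

The shift by $R^2$ is the smallest that achieves this. Consider the potentials $\Phi_t=(c-d_t)/(2\eta_t)$ and the per-slot inequality $r_t\le\Phi_{t+1}-\Phi_t$ used in (5). Take zero losses and subgradients, deadlines so large that $\mathcal K_t=\Delta_N$, and two distinct vertices as $z_1$ and $u$. Then $r_t=0$ and $d_t=R^2$ throughout. At a slot where the step strictly decreases, the inequality holds only if $c\ge R^2$. In particular it fails for $c=0$, which up to sign is the usual potential.

### D. Moving Comparators and Modified Shields

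**Corollary 1 (Unified regret bound).** *Keep the hypotheses of Theorem 1, and let $\mathcal S_t\subseteq\mathcal K_t$ be non-empty, closed and convex. Suppose that step 2 plays any $x_t\in\mathcal K_t$ with $\|x_t-\Pi_{\mathcal S_t}(z_t)\|\le\varepsilon_t$. Then (i) still holds. For all $u_t\in\mathcal S_t$, with $u_{T+1}=u_T$,*

$$
\sum_{t=1}^T\bigl(f_t(x_t)-f_t(u_t)\bigr)\le\frac{R^2}{2\eta_T}+\frac12\sum_{t=1}^T\eta_t\|s_t\|^2+R\sum_{t=1}^T\frac{\varepsilon_t+\|u_{t+1}-u_t\|}{\eta_t}. \tag{6}
$$

*Proof.* Part (i) needs only $x_t\in\mathcal K_t$. On $\Delta_N\times\Delta_N$, the function $h(x,u)=R^2-\|x-u\|^2$ is $2R$-Lipschitz in each argument, since each partial gradient has norm $2\|x-u\|$. Repeat (4) with $u=u_t$, both in $h$ and in $r_t$. The inexact shield loses at most $2R\varepsilon_t$ in the last inequality. Replacing $u_t$ by $u_{t+1}$ on the left loses at most $2R\|u_{t+1}-u_t\|$. Thus

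$$
h(z_{t+1},u_{t+1})\ge h(z_t,u_t)+2\eta_t\left(r_t-R\,\frac{\varepsilon_t+\|u_{t+1}-u_t\|}{\eta_t}\right).
$$

Since $0\le h(z_t,u_t)\le R^2$, summing as in (5) proves (6). ∎

With a constant step, $\mathcal S_t=\mathcal K_t$ and $\varepsilon_t=0$, inequality (6) gives the dynamic bound of [2, Thm. 2]. Such path-length bounds go back to [4], and appear for non-increasing steps in [11]. With a constant step and a fixed comparator, (6) gives the approximate-projection bound of [2, Thm. 6] without its $\varepsilon_t^2$ terms. Taking $\mathcal S_t$ to be the margin set or the robust set gives the regret bounds of [2, Thms. 4 and 8].

## VI. Conclusion

The main theorem of Zhang and Mo follows from two observations. Membership in the safe set is itself the deadline guarantee. The non-negative quantity $R^2-\|z_t-u\|^2$, divided by $2\eta_t$, cannot be decreased by either projection or by a smaller step size. All non-increasing schedules are therefore covered by the same telescoping sum as a constant one.

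## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012, pp. 2731–2735.

[2] W. Zhang and W. Mo, "Real-time hard peak Age-of-Information safety with no-regret learning," arXiv:2607.27626, 2026.

[3] N. Bansal and A. Gupta, "Potential-function proofs for first-order methods," arXiv:1712.04581, 2017.

[4] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003, pp. 928–936.

[5] E. Hazan, "Introduction to online convex optimization," *Found. Trends Optim.*, vol. 2, no. 3–4, pp. 157–325, 2016.

[6] D. Garber and B. Kretzu, "New projection-free algorithms for online convex optimization with adaptive regret guarantees," arXiv:2202.04721, 2022.

[7] R. Vaze and A. Sinha, "$O(\sqrt T)$ static regret and instance dependent constraint violation for constrained online convex optimization," arXiv:2502.05019, 2025.

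[8] E. Meunier and J. M. Hendrickx, "Minimax regret and uniqueness of optimal stepsizes for projected online gradient descent," arXiv:2612.44646.

[9] Y. Nesterov, "Primal-dual subgradient methods for convex problems," *Math. Program.*, vol. 120, pp. 221–259, 2009.

[10] H. B. McMahan, "A survey of algorithms and analysis for adaptive online learning," *J. Mach. Learn. Res.*, vol. 18, no. 90, pp. 1–50, 2017.

[11] E. C. Hall and R. M. Willett, "Online convex optimization in dynamic environments," *IEEE J. Sel. Topics Signal Process.*, vol. 9, no. 4, pp. 647–662, 2015.
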